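\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\O{\mathcal{O}}
\def\D{\mathcal{D}}
\def\e{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{A criterion for the absence of singular controls\\ in heat equations with Neumann boundary noise and control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semilinear heat equations on a bounded smooth domain of any dimension, with a bounded pointwise control and an additive noise, white in time, in the Neumann condition. The reaction term $f$ is Lipschitz, and $f$ and the running cost $l$ have Lipschitz derivatives in the state. We prove that, for every control and at every boundary point where the noise is active, the adjoint state almost surely spends no time at any level $z$ for which $l+zf$ is not affine in the state at that point. Suppose that the noise is active almost everywhere on the boundary and that this condition holds at the corners of the Hamiltonian, as it always does for a quadratic tracking cost. Then the maximum principle has no singular extremals, and optimal controls exist in the weak formulation, for any compact set of real control values and without any convexity. One Brownian motion is enough, and both conclusions fail without noise.
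\end{abstract}

\section{Introduction}
A maximum principle for heat equations with noise and control on the boundary was proved by Guatteri in \cite{Gua}, for control sets that need not be convex; see \cite{BZ} for nonlinear boundary conditions. Such a result leaves two questions open: whether an optimal control exists, and whether the maximum condition determines it. Guatteri and Masiero \cite{GM} obtained existence for affine equations with convex costs, when the optimizer of the Hamiltonian is a Lipschitz function of the adjoint state. On an interval, with a noise at each controlled end, the Girsanov theorem produces optimal controls in the weak sense, see Debussche, Fuhrman and Tessitore \cite{DFT}. When the noise does not span the directions of the control, the compactness methods of \cite{ENJ,BS} give only relaxed controls, unless convexity is assumed. We show here that, under an explicit nonlinearity condition, the boundary noise gives a positive answer to both questions, even when it is one-dimensional.

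Let $\O\subset\R^d$ be a bounded smooth domain with boundary $\Gamma$. We consider
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t y=\Delta y+f(t,x,y)+\sum_{k\ge1}e_k(x)\dot W^k_t & \text{in }(0,T)\times\O,\\[3pt]
\partial_\nu y=u(t,\xi)+\sum_{k=1}^m\sigma_k(\xi)\dot W^k_t & \text{on }(0,T)\times\Gamma,\\[3pt]
y(0)=y_0,
\end{array}\right.
\end{equation}
where the $W^k$ are independent Brownian motions and the interior noise may be absent. The control takes values in a compact set $U\subset\R$, and the cost is
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\!\!\int_\O l(t,x,y)\,dx\,dt+\int_\O l_T(x,y(T,x))\,dx+\int_0^T\!\!\int_\Gamma c(u)\,d\xi\,dt\Big].
\end{equation}
By the maximum principle, an optimal $u(t,\xi)$ minimizes $v\mapsto p(t,\xi)v+c(v)$, where $p$ is the adjoint state. This identifies $u(t,\xi)$ unless $p(t,\xi)$ lies in the countable set $\Sigma$ of corners of the Hamiltonian $H(z)=\min_{v\in U}(zv+c(v))$. If $p\in\Sigma$ on a set of positive measure, the control is called \emph{singular}. In deterministic problems with a running cost this happens in the simplest examples, and for nonconvex $U$ it can destroy existence. Bang-bang theorems are classical for deterministic problems with a terminal cost, see \cite{Tro}. In the stochastic case they are known for time optimal control of the heat equation \cite{LYZ}, while the general bang-bang principle can fail under Brownian noise \cite{CGLR}.

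Our main result, Theorem \ref{main}, holds under the regularity hypotheses {\bf(A)} of Section 2. It says that if $\sigma(\xi)\neq0$, then for \emph{every} control and every $z\in\R$,
\[
\P\big(p(t,\xi)=z\big)=0\quad\text{for a.e. $t$ such that } y\mapsto l(t,\xi,y)+zf(t,\xi,y)\text{ is not affine.}
\]
No convexity, analyticity or smallness is required, and the affine case has to be excluded. Assume now that $\sigma\ne0$ a.e. and that, for $z\in\Sigma$, the function $l+zf$ is not affine at a.e. $(t,\xi)$. We then obtain the following.
\begin{itemize}
\item Every extremal satisfies $u=H'(p)$. For $c=0$ it is bang-bang at almost every $(t,\xi,\omega)$.
\item An optimal $U$-valued control exists in the weak formulation, and minimizing sequences do not chatter (Theorem \ref{exist}).
\item The optimal control is unique and adapted to the noise if $f$ is affine and $l,l_T$ are convex (Theorem \ref{convex}). Without these assumptions it is unique in law on an interval with independent noises at the two ends (Proposition \ref{unique}).
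\end{itemize}
For $d\ge2$ the control is infinite-dimensional while the noise may be one-dimensional, so existence cannot come from a change of probability.

The proof rests on the exact time regularity of $p(\cdot,\xi)$. Near $\Gamma$ the state is a logarithmically correlated field. Hence, along dyadic scales, its local level behaves like a random walk and keeps returning to any region where $l+zf$ is nonlinear. Each return has a fixed chance to produce a conditional second difference of $p(\cdot,\xi)$ as large as the time step. On the other hand, a discrete Tanaka inequality shows that such differences are very rare on a level set. This last step is a stochastic relative of the results of Stein and Zygmund \cite{SZ} on second differences and differentiability. It borrows the classical idea of treating the dyadic slopes of a Zygmund function as a martingale, see \cite{AP}.

Section 2 contains the notation and the hypotheses. Section 3 studies the adjoint equation, Section 4 proves the main result and its consequences, and Section 5 gives two examples. Unlike \cite{Gua}, we do not treat multiplicative noise, Dirichlet conditions, or running costs that couple the state and the control.

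\section{Preliminaries and statement of the problem}
\subsection{Notation}
The set $\O$ is a bounded $C^\infty$ domain in $\R^d$, $d\geq1$, with outer normal $\nu$ and surface measure $d\xi$ (counting measure if $d=1$). We put $\rho(x)=\operatorname{dist}(x,\Gamma)$. Let $e^{tA}$ be the Neumann heat semigroup and $G(t,x,x')$ its kernel, a symmetric probability kernel. We use the Gaussian bounds (see \cite{EI})
\begin{equation}\label{gauss}
|\partial_t^k\nabla_x^iG(t,x,x')|\le Ct^{-k-i/2}\,\bar G(t,x-x'),\qquad \bar G(t,x)=t^{-d/2}e^{-|x|^2/(Ct)},
\end{equation}
for $0<t\le T$, $k\le2$, $i\le1$. The Neumann kernel of the half-line, started at $0$, is
\[
g(t,r)=(\pi t)^{-1/2}e^{-r^2/4t},\qquad r\ge0 .
\]
Both kernels are set to zero for $t\le0$. We have $g(hs,\sqrt h\,r)=h^{-1/2}g(s,r)$ and, for every $\e>0$,
\begin{equation}\label{gest}
\int_0^sg(a,r)^2\,da\le C_\e\Big(\frac s{r^2}\Big)^{\e},\qquad |g(s+a,r)-g(a,0)|\le C\,\frac{\sqrt s+r}{a}.
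\end{equation}

A \emph{basis} is a probability space with a filtration $(\F_t)_{t\ge0}$ satisfying the usual conditions and a sequence $W=(W^k)$ of independent $(\F_t)$-Brownian motions. The filtration may be larger than that of $W$. We write $\E_t=\E[\,\cdot\,|\F_t]$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $a\cdot W=\sum_{k\le m}a_kW^k$ for $a\in\R^m$. A random field $w$ is called \emph{regular} if its paths are continuous and, for some $\gamma>0$ and all $q<\infty$,
\[
\|w(t,x)\|_q\le C_q,\qquad \|w(t,x)-w(t',x')\|_q\le C_q\big(|t-t'|^{1/2}+|x-x'|\big)^\gamma .
\]
We use one exponent $\gamma\le1/2$ for all H\"older conditions. For the coefficients $f,l,l_T$, a prime denotes the derivative in $y$.

\subsection{The control problem and the state equation}
The following hypotheses, denoted by {\bf(A)}, are in force throughout.
\begin{enumerate}
\item[{\bf(A.1)}] $y_0$ is H\"older continuous on $\bar\O$, $\sigma\in C^2(\Gamma;\R^m)$ and $e_k\in C(\bar\O)$. The series $\zeta_0(t,x)=\sum_k\int_0^te^{(t-s)A}e_k(x)\,dW^k_s$ converges in $L^2(\Omega)$ to a regular field. (This includes $e_k=0$, and space-time white noise if $d=1$.)
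\item[{\bf(A.2)}] $f,l:[0,T]\times\bar\O\times\R\to\R$ are continuous and $C^1$ in $y$, $f'$ is bounded, and for $\psi=f',l'$
\[
|\psi(t,x,y)-\psi(t',x',y')|\le C|y-y'|+C(1+|y|)\big(|t-t'|^{1/2}+|x-x'|\big)^\gamma .
\]
\item[{\bf(A.3)}] $l_T:\bar\O\times\R\to\R$ is continuous and $C^1$ in $y$, with $|l_T'(x,y)|\le C(1+|y|)$.
\item[{\bf(A.4)}] $U\subset\R$ is nonempty and compact, and $c:U\to\R$ is bounded and lower semicontinuous.
\end{enumerate}

An \emph{ordinary control} on a basis is a $U$-valued field $u(t,\xi)$, progressively measurable jointly with $\xi$. A \emph{relaxed control} takes values in the interval $\hat U=\operatorname{conv}U$. Its cost $\hat J$ is \eqref{cost} with $c$ replaced by its convex envelope $\hat c$, which is continuous on $\hat U$. We denote by $J^*$ the infimum of $J$ over all bases and all ordinary controls. Put
\[
H(z)=\min_{v\in U}\,(zv+c(v))=\min_{v\in\hat U}\,(zv+\hat c(v)),
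\]
and let $\Sigma$ be the countable set where this concave function is not differentiable. The second minimum is attained exactly on the superdifferential $\partial H(z)$, an interval on which $\hat c$ is affine and which contains every minimizer of the first. Thus
\begin{equation}\label{exposed}
z\notin\Sigma\quad\Longrightarrow\quad \partial H(z)=\{H'(z)\},\quad H'(z)\in U,\quad c(H'(z))=\hat c(H'(z)).
\end{equation}
The applications to the control problem also require hypothesis {\bf(B)}:
\begin{enumerate}
\item[{\bf(B.1)}] $\sigma(\xi)\ne0$ for a.e. $\xi\in\Gamma$.
\item[{\bf(B.2)}] For every $z\in\Sigma$ and a.e. $(t,\xi)\in(0,T)\times\Gamma$, the function $l(t,\xi,\cdot)+zf(t,\xi,\cdot)$ is not affine on $\R$.
\end{enumerate}
If $l=(y-y_d(t,x))^2$, then {\bf(B.2)} holds for all $f$, $U$, $c$, because $f$ grows at most linearly. If $c=0$, then $\Sigma\subset\{0\}$ and it is enough that $l(t,\xi,\cdot)$ is not affine.

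Equation \eqref{state} is understood in the mild sense:
\begin{equation}\label{mild}
y(t)=\zeta(t)+\mathcal Ku(t)+\int_0^te^{(t-s)A}f(s,\cdot,y(s))\,ds,
\end{equation}
where $\mathcal Ku(t,x)=\int_0^t\int_\Gamma G(t-s,x,\xi)u(s,\xi)\,d\xi\,ds$ and
\[
\zeta(t,x)=e^{tA}y_0(x)+\zeta_0(t,x)+\int_0^tK(t-s,x)\cdot dW_s,\qquad K(t,x)=\int_\Gamma G(t,x,\xi)\sigma(\xi)\,d\xi .
\]
We extend $\sigma$ to a $C^2$ function on $\bar\O$ with $\partial_\nu\sigma=0$, supported in a collar of $\Gamma$ where $\rho$ is smooth.

\begin{lemma}\label{kernel}
{\rm(i)} $K(t,x)=\sigma(x)g(t,\rho(x))+K_1(t,x)$, where $|K_1|\le C$, $|\nabla K_1|\le Ct^{-1}$ and $|\partial_tK_1|\le Ct^{-3/2}$.

{\rm(ii)} For $\xi\in\Gamma$, the law of $\rho(x)/\sqrt t$ under $G(t,\xi,x)\,dx$ converges weakly to $g(1,r)\,dr$ as $t\to0$.
\end{lemma}
\begin{proof}
The function $K_0=\sigma g(t,\rho)$ satisfies the homogeneous Neumann condition and tends to the measure $\sigma\,d\xi$ as $t\to0$. Moreover
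\[
|(\partial_t-\Delta)K_0|=|g\Delta\sigma+(2\nabla\sigma\cdot\nabla\rho+\sigma\Delta\rho)\partial_rg|\le Ct^{-1}e^{-\rho^2/8t}.
\]
In normal coordinates, \eqref{gauss} gives $\int G(t-s,x,x')e^{-\rho(x')^2/8s}dx'\le C\sqrt{s/t}$. Hence, by Duhamel's formula, $|K_1|\le C\int_0^t(st)^{-1/2}ds\le C$. The bounds on the derivatives hold for $K$ and $K_0$ separately.

For (ii), use (i) with $\sigma=1$ on $\Gamma$ in the identity $K(t+\lambda t,\xi)=\int G(t,\xi,x)K(\lambda t,x)\,dx$. For every $\lambda>0$ we get
\[
\int_\O G(t,\xi,x)e^{-\rho(x)^2/4\lambda t}\,dx\longrightarrow\sqrt{\frac{\lambda}{1+\lambda}}=\int_0^\infty g(1,r)e^{-r^2/4\lambda}\,dr .
\]
The continuity theorem for Laplace transforms concludes the proof.
\end{proof}

\begin{proposition}\label{decomp}
For every relaxed control, \eqref{mild} has a unique solution, and
\[
y(t,x)=\int_0^tg(t-s,\rho(x))\,\sigma(x)\cdot dW_s+w(t,x),
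\]
where $w$ is adapted and regular on $[0,T]\times\bar\O$. Moreover $\|y(t,x)\|_q\le C_{q,\e}\,\rho(x)^{-\e}$ for all $q<\infty$, $\e>0$.
\end{proposition}
\begin{proof}
By \eqref{gauss}, $e^{tA}y_0$ and $\mathcal Ku$ are H\"older continuous, the latter with norm at most $C\sup|u|$. The Gaussian field $\int_0^tK_1(t-s,x)\cdot dW_s$ is regular: by Lemma \ref{kernel}, its space and time increments of size $\delta$ have variances at most $C\int_0^T\min(1,\delta/s)^2ds\le C\delta$ and $C\delta+C\int_0^T\min(1,\delta s^{-3/2})^2ds\le C\delta^{2/3}$. By \eqref{gest}, $\|\zeta(t,x)\|_q\le C_{q,\e}\rho(x)^{-\e}$, so $F=\zeta$ satisfies
\begin{equation}\label{Lq}
\sup_{t\le T}\E|F(t)|^q_{L^q(\O)}<\infty\qquad\text{for all }q<\infty .
\end{equation}
Since $f$ is Lipschitz, the equation for $y-\zeta$ is solved pathwise by Picard iteration, and Gronwall's lemma gives \eqref{Lq} for $y$ and $f(\cdot,\cdot,y)$. Finally, by \eqref{gauss} and H\"older's inequality, $\int_0^te^{(t-s)A}F(s)\,ds$ is regular whenever $F$ satisfies \eqref{Lq}.
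\end{proof}

\section{Time regularity of the adjoint state}
Fix a basis and an arbitrary relaxed control, with state $y$. Let $\tilde p$ be the pathwise solution of
\begin{equation}\label{adj}
\tilde p(t)=e^{(T-t)A}l_T'(\cdot,y(T))+\int_t^Te^{(s-t)A}F(s)\,ds,\qquad F=l'(\cdot,\cdot,y)+f'(\cdot,\cdot,y)\,\tilde p .
\end{equation}
As above, $\tilde p$ and $F$ satisfy \eqref{Lq}. Hence $\tilde p$ is regular on $[0,T_1]\times\bar\O$ for each $T_1<T$, and $\E\int_0^T\sup_x|\tilde p(t,x)|\,dt<\infty$. The \emph{adjoint state} is
\[
p(t,x)=\E_t\,\tilde p(t,x),
\]
in a version that is progressively measurable jointly with $x$. Conditioning \eqref{adj} shows that, in the filtration of $W$, $-p$ is the mild solution of the backward equation of \cite{Gua}.

In this section we fix $0<T_0<T_1<T$ and $\xi\in\Gamma$ with $\sigma(\xi)\ne0$, and we put
\[
\tilde Z_t=\tilde p(t,\xi),\qquad Z_t=p(t,\xi),\qquad \delta_h^2\tilde Z_t=\tilde Z_t-2\tilde Z_{t+h}+\tilde Z_{t+2h},
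\]
\[
B=\sigma(\xi)\cdot W,\qquad \phi(t,r)=\int_0^tg(t-a,r)\,dB_a,\qquad V(s,r)=|\sigma(\xi)|^2\int_0^sg(a,r)^2\,da .
\]
Note that $V(hs,\sqrt h\,r)=V(s,r)$.

\subsection{An upper bound for the second differences}
For $t\geq0$ and $t+2h\le T_0$ let
\[
k_h(s,x)=G(hs,\xi,x)-2G(hs-h,\xi,x)+G(hs-2h,\xi,x).
\]
Let $\kappa_{t,h}$ be the image of the signed measure $k_h(s,x)\,ds\,dx$ on $(0,(T_1-t)/h)\times\O$ under the map $(s,x)\mapsto(s,r)=(s,\rho(x)/\sqrt h)$. Its counterpart on the half-line is
\[
\kappa(ds,dr)=\big(g(s,r)-2g(s-1,r)+g(s-2,r)\big)\,ds\,dr,\qquad s,r>0 .
\]

\begin{lemma}\label{kappa}
The measure $\kappa_{t,h}$ has total mass zero and, uniformly in $t$ and $h$,
\begin{equation}\label{mom}
\int_0^{(T_1-t)/h}\!\!\int_\O\Big(s^{1/2}+s^{-1/2}+\frac{|x-\xi|}{\sqrt h}+\Big(\frac{\rho(x)}{\sqrt h}\Big)^{-1/2}\Big)|k_h(s,x)|\,dx\,ds\le C .
\end{equation}
In particular $\int(s^{1/2}+s^{-1/2}+r+r^{-1/2})\,d|\kappa_{t,h}|\le C$, and the same is true of $\kappa$. If $\chi$ is continuous on $(0,\infty)^2$ and $\chi^2\le C(1+s^{1/2}+r^{-1/2})$, then $\int\chi\,d\kappa_{t,h}\to\int\chi\,d\kappa$ as $h\to0$, uniformly in $t$.
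\end{lemma}
\begin{proof}
With $S=(T_1-t)/h>2$, the total mass is $S-2(S-1)+(S-2)=0$. For $0<a\le T$ we have
\[
\int_\O\Big(1+\frac{|x-\xi|}{\sqrt a}+\Big(\frac{\rho(x)}{\sqrt a}\Big)^{-1/2}\Big)\bar G(a,x-\xi)\,dx\le C .
\]
For $s\le4$ we apply this to each of the three terms of $k_h$. For $s>4$ we use $|k_h(s,x)|\le Cs^{-2}\bar G(hs,x-\xi)$, which follows from \eqref{gauss} with $k=2$. This proves \eqref{mom}, and the computation for $\kappa$ is the same. For bounded $\chi$, the inner integrals converge for each $s$ by Lemma \ref{kernel}(ii), and they are dominated by $C\min(1,s^{-2})$. The general case follows by truncation, since $\int\chi^2d|\kappa_{t,h}|\le C$.
\end{proof}

\begin{proposition}\label{second}
For $0\le t\le t^*\le t+2h\le T_0$ and $q<\infty$,
\begin{equation}\label{approx}
\Big\|\frac{\delta_h^2\tilde Z_t}{h}-\int\big(l'+\tilde Z_{t^*}f'\big)\big(t^*,\xi,\,w(t,\xi)+\phi(t+hs,\sqrt h\,r)\big)\,\kappa_{t,h}(ds,dr)\Big\|_q\le C_qh^{\gamma/4},
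\end{equation}
and
\begin{equation}\label{zyg}
\|\delta_h^2\tilde Z_t\|_q\le C_qh .
\end{equation}
\end{proposition}
\begin{proof}
Write \eqref{adj} with terminal time $T_1$. The term $e^{(T_1-t)A}\tilde p(T_1)(\xi)$ is smooth in $t\in[0,T_0]$, so
\[
\frac{\delta_h^2\tilde Z_t}{h}=\int_0^{(T_1-t)/h}\!\!\int_\O F(t+hs,x)\,k_h(s,x)\,dx\,ds+O(h)\qquad\text{in }L^q(\Omega).
\]
Put $\delta=\sqrt{h(s+2)}+|x-\xi|$ and $r=\rho(x)/\sqrt h$. We use {\bf(A.2)}, Proposition \ref{decomp}, the regularity of $\tilde p$ and $|\sigma(x)-\sigma(\xi)|\le C\delta$. They show that $F(t+hs,x)$ differs from the integrand in \eqref{approx}, in $L^q(\Omega)$, by at most
\[
C_q\,\delta^\gamma\rho(x)^{-\gamma/2}\le C_q\,h^{\gamma/4}\big(1+\delta/\sqrt h+r^{-1/2}\big).
\]
So \eqref{approx} follows from \eqref{mom}.

Now let $\Lambda=\int_0^{(t-h)^+}g(t-a,0)\,dB_a$. By scaling and \eqref{gest},
\[
\|\phi(t+hs,\sqrt h\,r)-\Lambda\|_q\le C_q\big(\sqrt s+r+V(s+1,r)^{1/2}\big)\le C_q\big(1+\sqrt s+r+r^{-1/2}\big).
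\]
Since $\kappa_{t,h}$ has mass zero, we may subtract $(l'+\tilde Z_{t^*}f')(t^*,\xi,w(t,\xi)+\Lambda)$ from the integrand in \eqref{approx}. As $l'$ and $f'$ are Lipschitz in $y$, H\"older's inequality and Lemma \ref{kappa} give \eqref{zyg}.
\end{proof}

\subsection{A lower bound for the second differences}
For $V>0$, let $P_V$ denote convolution on $\R$ with the centred Gaussian density of variance $V$. For a Lipschitz function $L:\R\to\R$ and a function $\eta(s,r)$, define
\begin{equation}\label{Ddef}
\D(\eta)=\int\big(P_{V(s,r)}L\big)(\eta(s,r))\,\kappa(ds,dr).
\end{equation}
The next lemma says that some past history of the noise detects any nonconstant $L$.

\begin{lemma}\label{nondeg}
If $L$ is not constant, there are $Y\in\R$ and $b\in C_c(0,\infty)$ such that $\D(\eta^*)\ne0$ for
\[
\eta^*(s,r)=Y+\int_0^\infty g(s+a,r)\,b(a)\,da .
\]
\end{lemma}
\begin{proof}
Suppose not. We have $\eta^*(s,\cdot)=Y+S_s\eta_0$, where $S$ is the Neumann heat semigroup of the half-line and $\eta_0=\int g(a,\cdot)b(a)\,da$. The uniform closure of these functions $\eta_0$ contains the span of the Gaussians $g(a,\cdot)$. By the Stone--Weierstrass theorem it is therefore $C_0([0,\infty))$. The quantity $\D(Y+S_\cdot\eta_0)$ is continuous under bounded pointwise convergence of $\eta_0$. Hence
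\[
\D\big(Y+\e e^{-\lambda^2s}\cos\lambda r\big)=0\qquad\text{for all }Y,\e\in\R,\ \lambda>0 .
\]
Mollifying in $Y$, we may assume that $L$ is smooth and nonconstant, with bounded derivatives of every order $n\ge1$.

Differentiate $n$ times at $\e=0$ and substitute $(s,r)\to(s/\lambda^2,r/\lambda)$. This leaves $V$ unchanged and turns the density of $\kappa$ into a multiple of $g(s,r)-2g(s-\lambda^2,r)+g(s-2\lambda^2,r)$. Letting $\lambda\to\infty$, we find
\[
\int_0^\infty\!\!\int_0^\infty g(s,r)\,e^{-ns}(\cos r)^n\,\big(P_{V(s,r)}L^{(n)}\big)(Y)\,dr\,ds=0,\qquad Y\in\R .
\]
For $n=2$ this reads $k*L''=0$, where $k\in L^1(\R)$ is a mixture of centred Gaussian densities with nonnegative weights. The Fourier transform of $k$ is strictly positive. By Wiener's theorem \cite[Theorem 9.3]{Rud}, convolution with an $L^1$ function whose Fourier transform has no zeros is injective on $L^\infty$. So $L''=0$ and $L'$ is a constant. Since $\int_0^\infty g(s,r)\cos r\,dr=e^{-s}$, the case $n=1$ gives $L'/2=0$, a contradiction.
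\end{proof}

For $t\in[0,T_0)$ and $j\ge0$ we set
\begin{equation}\label{dyadic}
h_j=2^{-j}T_0,\quad t_j=h_j\lfloor t/h_j\rfloor,\quad D_j(t)=\frac{\E_{t_j}\,\delta^2_{h_{j+1}}\tilde Z_{t_j}}{h_{j+1}},\quad Q_N(t)=\sum_{j<N}D_j(t)^2 .
\end{equation}

\begin{proposition}\label{rough}
The following holds for all $t^*\in(0,T_0)$ outside a countable set, and all $z\in\R$. If $L=l'(t^*,\xi,\cdot)+zf'(t^*,\xi,\cdot)$ is not constant and $E=\{Z_{t^*}=z\}$ has positive probability, then
\[
\liminf_{N\to\infty}\P\big(E\cap\{Q_N(t^*)\ge N^{1/3}\}\big)>0 .
\]
\end{proposition}
\begin{proof}
For $X\in L^2(\Omega)$ the function $a\mapsto\|\E_aX\|_2$ is monotone, so $\E[X|\F_{a-}]=\E_aX$ outside a countable set of times. Since $\{\tilde Z_t\}$ is separable in $L^2(\Omega)$, one countable set serves for all $X=\tilde Z_t$. Take $t^*$ outside it. Then the c\`adl\`ag martingale $X_a=\E_a\tilde Z_{t^*}$ is a.s. continuous at $t^*$.

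Below, $t_j$ and $D_j$ refer to $t^*$, $h$ stands for $h_{j+1}$, and $\kappa_j=\kappa_{t_j,h}$. We let $\D_j$ be \eqref{Ddef} with $\kappa_j$ in place of $\kappa$. Note that $t_j\uparrow t^*$ and $t^*-t_j<2h$.

\smallskip\noindent\emph{Step 1: reduction to a functional of the past.} Let $\varphi_j(s,r)=\int_0^{t_j}g(t_j+hs-a,\sqrt h\,r)\,dB_a$. We claim that
\begin{equation}\label{step1}
D_j-\D_j\big(w(t_j,\xi)+\varphi_j\big)\longrightarrow0\qquad\text{a.s. on }E .
\end{equation}
Apply $\E_{t_j}$ in \eqref{approx}. The errors are summable in $L^1(\Omega)$, so they tend to zero a.s. The factor $f'(\cdots)$ in \eqref{approx} is bounded and $\F_{t_j+hs}$-measurable. Hence $\tilde Z_{t^*}$ can be replaced by $X_{t_j+hs}$ under $\E_{t_j}$. The variables
\[
I_j=\int|X_{t_j+hs}-X_{t_j}|\,d|\kappa_j|
\]
are bounded by $C\sup_a|X_a|\in L^1(\Omega)$. They tend to zero a.s., because $|\kappa_j|(s>S)\le CS^{-1/2}$. By dominated convergence for conditional expectations along an increasing filtration (Hunt's lemma), $\E_{t_j}I_j\to0$ a.s. So $X_{t_j+hs}$ can be replaced by $X_{t_j}$, which comes out of $\E_{t_j}$ and tends to $z$ on $E$. Finally $\phi(t_j+hs,\sqrt h\,r)-\varphi_j(s,r)$ is independent of $\F_{t_j}$, and is centred Gaussian with variance $V(s,r)$. This proves \eqref{step1}.

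\smallskip\noindent\emph{Step 2: good scales.} Take $Y,b,\eta^*$ from Lemma \ref{nondeg} and put $d_*=|\D(\eta^*)|>0$. The function $\eta^*$ is bounded and continuous, so \eqref{gest} and Lemma \ref{kappa} give $\D_j(\eta^*)\to\D(\eta^*)$.

Let $\e>0$. Choose $w^*\in\R$ such that $E'=E\cap\{|w(t^*,\xi)-w^*|<\e\}$ has positive probability. Let $M\ge4$ be such that $b$ vanishes on $[M,\infty)$. For $j\ge j_0$, where $j_0$ is so large that $t_j>Mh$, we split
\[
\varphi_j(s,r)=\int_0^Mg(s+a,r)\,d\beta^j_a+\Lambda_j+\eta_j(s,r),
\]
where $\beta_a^j=h^{-1/2}(B_{t_j}-B_{t_j-ha})$ and
\[
\Lambda_j=\int_0^{t_j-Mh}g(t^*-a,0)\,dB_a,\qquad
\eta_j(s,r)=\int_0^{t_j-Mh}\big[g(t_j+hs-a,\sqrt h\,r)-g(t^*-a,0)\big]dB_a .
\]
By scaling and \eqref{gest},
\begin{equation}\label{far}
\|\eta_j(s,r)\|_2\le C(1+\sqrt s+r)\,M^{-1/2}.
\end{equation}
Let $A_j$ be the event on which
\[
\sup_{a\le M}\Big|\beta^j_a-\int_0^ab\Big|\le\e,\qquad |\Lambda_j-(Y-w^*)|\le\e,\qquad \int|\eta_j|\,d|\kappa_j|\le\e .
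\]
The function $a\mapsto g(s+a,r)$ is unimodal and bounded by $(\pi s)^{-1/2}$. An integration by parts then shows that, on $A_j$,
\[
\Big|\int_0^Mg(s+a,r)\,\big(d\beta^j_a-b(a)\,da\big)\Big|\le2\e s^{-1/2}.
\]
On $E'$ we have $|w(t_j,\xi)-w^*|<\e$ for large $j$. For such $j$, the event $A_j$ implies
\[
\big|\D_j(w(t_j,\xi)+\varphi_j)-\D_j(\eta^*)\big|\le C_0\e ,
\]
where $C_0$ does not depend on $\e$, $M$, $j$. We fix $\e=d_*/(4C_0)$. Then we fix $M$ so large that the integral against $|\kappa_j|$ of the right side of \eqref{far} is at most $\e/4$. By \eqref{step1}, a.s. on $E'$,
\begin{equation}\label{good}
|D_j|\ge\tfrac12d_*\,\mathbf 1_{A_j}\qquad\text{for all sufficiently large }j .
\end{equation}

\smallskip\noindent\emph{Step 3: counting the good scales.} Put $S_N=N^{-1/2}\sum_{j_0\le j<N}\mathbf 1_{A_j}$. The sequence $\Lambda_j$ has independent Gaussian increments, and
\[
\Var\Lambda_j=\frac{|\sigma(\xi)|^2}{\pi}\log\frac{t^*}{t^*-t_j+Mh_{j+1}} .
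\]
Thus $\Var\Lambda_j\sim c_1j$ with $c_1=|\sigma(\xi)|^2\pi^{-1}\log2$. Since $M\ge4$, also $\Var(\Lambda_k-\Lambda_j)\ge c_1(k-j)/3$ for $k>j$. Therefore $\P(A_j)\le Cj^{-1/2}$ and $\P(A_j\cap A_k)\le Cj^{-1/2}(k-j)^{-1/2}$, which gives $\sup_N\|S_N\|_2<\infty$.

Let $\mathcal B_a$ be the $\sigma$-field generated by $B$ up to time $a$, and fix $a_0<t^*$. For large $j$, cut the stochastic integrals at $a_0$:
\[
\Lambda_j=\Lambda^0+\Lambda_j^1,\qquad \eta_j=\eta_j^0+\eta_j^1 .
\]
Here $\Lambda^0$ and $\eta^0_j$ are $\mathcal B_{a_0}$-measurable, and $\Lambda^0$ does not depend on $j$. The three objects $\mathcal B_{a_0}$, $(\Lambda^1_j,\eta^1_j)$ and $\beta^j|_{[0,M]}$ are independent. Estimate \eqref{far} holds for $\eta^0_j$ with $(t_j-a_0)/h$ in place of $M$, so $\int|\eta_j^0|\,d|\kappa_j|\to0$ a.s. If $\lambda^2\le\Var\Lambda^1_j$, Gaussian regression gives
\[
\E\big[\,|\eta_j^1(s,r)|\ \big|\ \Lambda^1_j=\lambda\big]\le\|\eta^1_j(s,r)\|_2\le\|\eta_j(s,r)\|_2 .
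\]
So, given $\Lambda_j^1=\lambda$, we have $\int|\eta_j^1|\,d|\kappa_j|\le\e/2$ with probability at least $1/2$. The first condition in $A_j$ has a probability $\pi_0$ that does not depend on $j$, and $\pi_0>0$ because Wiener measure has full support. Since $\Var\Lambda^1_j\sim c_1j$, we conclude that
\[
\liminf_{j\to\infty}\sqrt j\;\P(A_j\,|\,\mathcal B_{a_0})\ge c_2:=\frac{\pi_0\,\e}{\sqrt{2\pi c_1}}\qquad\text{a.s.}
\]
The constant $c_2$ does not depend on $a_0$. By Fatou's lemma,
\[
\liminf_{N\to\infty}\E\big[\P(E'|\mathcal B_{a_0})\,S_N\big]\ge2c_2\P(E').
\]
The variables $S_N$ are $\mathcal B_{t^*}$-measurable and bounded in $L^2$, and $\P(E'|\mathcal B_{a_0})\to\P(E'|\mathcal B_{t^*})$ in $L^2$ as $a_0\uparrow t^*$. Hence $\liminf\E[\mathbf 1_{E'}S_N]\ge2c_2\P(E')$. On the other hand,
\[
\E[\mathbf 1_{E'}S_N]\le c_2\P(E')+\|S_N\|_2\,\P\big(E'\cap\{S_N>c_2\}\big)^{1/2}.
\]
Thus $\liminf\P(E'\cap\{S_N>c_2\})>0$. By \eqref{good}, on $E'$ we have $Q_N(t^*)\ge\frac14d_*^2(\sqrt N S_N-j_1)$ for an a.s. finite random variable $j_1$. The proposition follows.
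\end{proof}

\section{Absence of singular controls}
\subsection{Level sets of a conditional expectation}
The next result does not involve the equation, and it holds in any filtration.

\begin{proposition}\label{level}
Let $\tilde Z$ be a continuous process on $[0,T_0]$, not necessarily adapted, which has moments of all orders and satisfies \eqref{zyg} for all $q<\infty$. Let $Z$ be progressively measurable with $Z_t=\E_t\tilde Z_t$ for every $t$, and define $Q_N$ by \eqref{dyadic}. Then, for all $z\in\R$ and $\alpha>0$,
\[
\lim_{N\to\infty}\int_0^{T_0}\P\big(Z_t=z,\ Q_N(t)\ge N^\alpha\big)\,dt=0 .
\]
\end{proposition}
\begin{proof}
We may take $z=0$. We work on $[0,T_0)\times\Omega$ with the probability $\bar\P=T_0^{-1}dt\otimes\P$ and its expectation $\bar\E$. Let $\mathcal G_j$ be generated by the sets $[kh_j,(k+1)h_j)\times A$ with $A\in\F_{kh_j}$. These $\sigma$-fields increase with $j$. Put
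\[
\tilde a_j(t)=\frac{\tilde Z_{t_j+h_j}-\tilde Z_{t_j}}{h_j},\qquad a_j(t)=\E_{t_j}\tilde a_j(t),\qquad \tilde d_0=\tilde a_0,\qquad \tilde d_{j+1}=\tilde a_{j+1}-\tilde a_j .
\]
Since $a_j=\bar\E[\tilde a_k|\mathcal G_j]$ for all $k\ge j$, the sequence $(a_j)$ is a $(\mathcal G_j)$-martingale. On the left and right halves of $[t_j,t_j+h_j)$ we have $\tilde d_{j+1}=\mp\delta^2_{h_{j+1}}\tilde Z_{t_j}/(2h_{j+1})$. So $\|\tilde d_j(t)\|_q\le C_q$. Moreover $a_{j+1}-a_j=-D_j/2$ on the left half, whence
\begin{equation}\label{qv}
\bar\E\big[(a_{j+1}-a_j)^2\,\big|\,\mathcal G_j\big]\ge D_j^2/8 .
\end{equation}

\smallskip\noindent\emph{Step 1: error terms.} For $\theta\in[0,1]$ put
\[
r_j=\frac{\tilde Z_{t_j+\theta h_j}-\tilde Z_{t_j}}{h_j}-\theta\tilde a_j,\qquad r_j'=\big(\E_{t_j+\theta h_j}-\E_{t_j}\big)\tilde a_j .
\]
We claim that $r_j$, $r_j'$ and $a_{j+1}-a_j$ are bounded in every $L^q(\bar\P)$, uniformly in $j$ and $\theta$. The Faber--Schauder expansion of $\tilde Z$ on $[t_j,t_j+h_j]$ writes $h_jr_j$ as a sum of second differences, one for each step $2^{-n}h_j$, $n\geq1$, with deterministic coefficients bounded by $1/2$. So the claim for $r_j$ follows from \eqref{zyg}.

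Next, for increasing times $s_k$ and $q\ge2$,
\[
\sum_k\|(\E_{s_{k+1}}-\E_{s_k})X\|_q^q\le2^q\|X\|_q^q ,
\]
by interpolation between $q=2$ and $q=\infty$. For $i\le j$, $\tilde d_i$ is constant in $t$ on each dyadic interval of generation $i$, and such an interval contains $2^{j-i}$ intervals of generation $j$. Hence the $L^q(\bar\P)$ norm of $(\E_{t_j+\theta h_j}-\E_{t_j})\tilde d_i$ is at most $C_q2^{-(j-i)/q}$. Summing over $i\le j$ bounds $r_j'$. Finally $a_{j+1}-a_j=\E_{t_{j+1}}\tilde d_{j+1}+(\E_{t_{j+1}}-\E_{t_j})\tilde a_j$, and the last term is either $0$ or $r_j'$ with $\theta=1/2$. The claim is proved.

\smallskip\noindent\emph{Step 2: stopping.} Let $R=N^{\alpha/3}$ and $\tau=N\wedge\inf\{j:|a_j|\ge R\}$. If a sequence $X_j$ is bounded in every $L^q(\bar\P)$, then, taking $q$ large,
\begin{equation}\label{max}
\big\|\max_{j\le N}|X_j|\big\|_{L^2(\bar\P)}\le C_qN^{1/q}=o(R).
\end{equation}
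Applied to the increments of $a$, this gives $\|a_\tau\|_{L^2(\bar\P)}\le2R$ for large $N$. By \eqref{qv}, $\bar\E Q_\tau\le8\bar\E a_\tau^2\le32R^2$. If $|a_\tau|<R$ then $\tau=N$, so
\[
\bar\P\big(Q_N\ge R^3,\ |a_\tau|<R\big)\le32/R .
\]
It is therefore enough to prove
\begin{equation}\label{goal}
\bar\E\big[\mathbf 1_{\{Z=0\}}|a_\tau|\big]=o(R).
\end{equation}
We note two facts. First, $\tau\to\infty$ a.s. as $N\to\infty$. Second, $a_\tau/R\to0$ weakly in $L^2(\bar\P)$. Indeed this sequence is bounded and $\bigvee_j\mathcal G_j$-measurable, and $\bar\E[a_\tau|\mathcal G_j]/R=a_{\tau\wedge j}/R\to0$ in $L^2$ for each $j$.

\smallskip\noindent\emph{Step 3: a Tanaka inequality.} For each $\omega$, the intervals $[t_\tau,t_\tau+h_\tau)$ form a finite partition of $[0,T_0)$. Let $I=[t_I,t_I+h)$ be a dyadic interval of generation $j\le N$, and let $\tilde a_I,a_I,r_I,r'_I$ be the values on $I$ of $\tilde a_j,a_j,r_j,r'_j$. The event $\Omega_I$ that $I$ belongs to the partition lies in $\F_{t_I}$. For $s\in I$ put
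\[
\epsilon_I(s)=\sgn Z_s+\mathbf 1_{\{Z_s=0\}}\sgn a_I,\qquad\text{where }\sgn0=0 .
\]
This is an $\F_s$-measurable subgradient of $|\cdot|$ at $Z_s$. Hence, for $\theta\in(0,1)$ and $s=t_I+\theta h$,
\[
|Z_{t_I+h}|-|Z_{t_I}|\ge\epsilon_I(t_I)(Z_s-Z_{t_I})+\epsilon_I(s)(Z_{t_I+h}-Z_s).
\]
Multiply by $\mathbf 1_{\Omega_I}$ and take expectations. The two increments of $Z$ can then be replaced by those of $\tilde Z$, which are $h(\theta\tilde a_I+r_I)$ and $h((1-\theta)\tilde a_I-r_I)$. Next, $\tilde a_I$ can be replaced by $a_I$ in the first term, and by $\E_s\tilde a_I=a_I+r'_I$ in the second. We sum over $I$. The left side telescopes, and by Step 1 and \eqref{max} we obtain, uniformly in $\theta$,
\[
T_0^{-1}\E|Z_{T_0}|\ge\bar\E\Big[\sgn(Z_{t_\tau+\theta h_\tau})\,a_\tau+\mathbf 1_{\{Z_{t_\tau+\theta h_\tau}=0\}}|a_\tau|\Big]-2\theta\,\bar\E|a_\tau|-o(R).
\]
Average over $\theta\in(0,\theta_0)$. For $\chi=\sgn Z$ and for $\chi=\mathbf 1_{\{Z=0\}}$, the Lebesgue differentiation theorem, applied for each $\omega$, gives
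\[
\frac1{\theta_0}\int_0^{\theta_0}|\chi_{t_\tau+\theta h_\tau}-\chi_t|\,d\theta\le\frac1{\theta_0h_\tau}\int_{t_\tau}^{t_\tau+h_\tau}|\chi_s-\chi_t|\,ds\longrightarrow0\qquad\bar\P\text{-a.s.}
\]
The left side is bounded, so it also tends to zero in $L^2(\bar\P)$. By the Cauchy--Schwarz inequality,
\[
\limsup_{N\to\infty}\frac1R\,\bar\E\Big[\sgn(Z)\,a_\tau+\mathbf 1_{\{Z=0\}}|a_\tau|\Big]\le2\theta_0 .
\]
The contribution of $\sgn(Z)a_\tau$ tends to zero by weak convergence. Since $\theta_0$ is arbitrary, \eqref{goal} follows.
\end{proof}

\subsection{Main result}
We call a relaxed control \emph{extremal} if it satisfies the maximum principle, that is, if $u(t,\xi)\in\partial H(p(t,\xi))$ for a.e. $(t,\xi,\omega)$.

\begin{theorem}\label{main}
Assume {\bf(A)}, and let $p$ be the adjoint state of any ordinary or relaxed control, on any basis.
\begin{enumerate}
\item[\rm(i)] Let $\xi\in\Gamma$ with $\sigma(\xi)\ne0$, and let $z\in\R$. Then $\P(p(t,\xi)=z)=0$ for almost every $t\in(0,T)$ such that $l(t,\xi,\cdot)+zf(t,\xi,\cdot)$ is not affine.
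\item[\rm(ii)] If {\bf(B)} holds, then $p(t,\xi)\notin\Sigma$ for a.e. $(t,\xi,\omega)$. Consequently every extremal is, up to a null set, an ordinary control with $J(u)=\hat J(u)$, and
\begin{equation}\label{feedback}
u(t,\xi)=H'(p(t,\xi))\qquad\text{for a.e. }(t,\xi,\omega).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $T_0<T$. By \eqref{zyg}, Proposition \ref{level} applies to $\tilde Z=\tilde p(\cdot,\xi)$. With Fatou's lemma it gives
\[
\liminf_{N\to\infty}\P\big(Z_t=z,\ Q_N(t)\ge N^{1/3}\big)=0\qquad\text{for a.e. }t\in(0,T_0).
\]
By Proposition \ref{rough}, for a.e. $t<T_0$ either $l'(t,\xi,\cdot)+zf'(t,\xi,\cdot)$ is constant or $\P(Z_t=z)=0$. Letting $T_0\uparrow T$ proves (i). Statement (ii) follows from (i), the countability of $\Sigma$, Fubini's theorem and \eqref{exposed}.
\end{proof}

The affine case cannot be included in (i). For any $f$ and $z$, take $l=-zf$ and $l_T(x,y)=zy$. Then $p\equiv z$ for every control.

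\subsection{Existence without convexity}
We first recall the relaxation procedure. The arguments are standard, compare \cite{ENJ,Gua}.

Let $\mathcal V=L^\infty((0,T)\times\Gamma;\hat U)$, which is compact and metrizable in the weak$^*$ topology. We regard $\zeta$, together with its final value, as an element of $\mathcal X=L^2((0,T)\times\O)\times L^2(\O)$. Let $\Psi(\zeta,u)$ be the sum of the first two terms inside the expectation in \eqref{cost}, with $y$ given by \eqref{mild}. The operator $\mathcal K$ maps $\mathcal V$ into a bounded set of H\"older functions, so it turns weak$^*$ convergence into uniform convergence. By Gronwall's lemma, $\Psi$ is continuous on $\mathcal X\times\mathcal V$ and $|\Psi|\le C(1+|\zeta|_{\mathcal X}^2)$. Linearizing \eqref{mild} and using \eqref{adj} and Fubini's theorem, we get
\begin{equation}\label{grad}
\frac d{d\theta}\Psi\big(\zeta,u+\theta(u'-u)\big)\Big|_{\theta=0^+}=\int_0^T\!\!\int_\Gamma\tilde p\,(u'-u)\,d\xi\,dt ,
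\end{equation}
with difference quotients bounded by $C(1+|\zeta|_{\mathcal X})$. Below, $\iint$ is the integral over $(0,T)\times\Gamma$.

\begin{lemma}\label{relax}
On each basis, $\inf J=\inf\hat J$, and every minimizer of $J$ or of $\hat J$ is extremal.
\end{lemma}
\begin{proof}
Each $v\in\hat U$ can be written, in a Borel way, as $\lambda v^++(1-\lambda)v^-$, with $v^\pm\in U$, $\lambda\in[0,1]$ and $\hat c(v)=\lambda c(v^+)+(1-\lambda)c(v^-)$. Given a relaxed control $u$, let $u^n=v^+(u)$ where the fractional part of $nt$ is less than $\lambda(u)$, and $u^n=v^-(u)$ elsewhere. For every $\omega$, $u^n\to u$ and $c(u^n)\to\hat c(u)$ weakly$^*$. Hence $J(u^n)\to\hat J(u)$. As $\hat J\le J$, the infima agree, and a minimizer of $J$ also minimizes $\hat J$.

If $u$ minimizes $\hat J$, then \eqref{grad} and the convexity of $\hat c$ give $\E\iint[p(u'-u)+\hat c(u')-\hat c(u)]\ge0$ for every relaxed $u'$. The choice $u'=\min\partial H(p)$ shows that $u\in\partial H(p)$ a.e.
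\end{proof}

\begin{theorem}\label{exist}
Assume {\bf(A)} and {\bf(B)}.
\begin{enumerate}
\item[\rm(i)] Every ordinary or relaxed control that is optimal on its own basis satisfies \eqref{feedback}.
\item[\rm(ii)] There are a basis and an ordinary control $u$ on it such that $J(u)=J^*$.
\item[\rm(iii)] Every sequence of ordinary controls with $J(u^n)\to J^*$ has a subsequence that converges in law, for the norm topology of $L^1((0,T)\times\Gamma)$, to such an optimal control.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) follows from Lemma \ref{relax} and Theorem \ref{main}.

Let $J(u^n)\to J^*$. By Lemma \ref{relax}, $J^*$ is also the infimum of $\hat J$ over all bases, so $\hat J(u^n)\to J^*$. The law of $(W^n,\zeta^n)$ does not depend on $n$, and $\mathcal V$ is compact. By the theorems of Prokhorov and Skorokhod we may assume that, along a subsequence,
\[
(W^n,\zeta^n,u^n)\to(W,\zeta,u)\quad\text{a.s. in }C(\R_+;\R^{\mathbb N})\times\mathcal X\times\mathcal V .
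\]
The pair $(W,\zeta)$ has the same law as $(W^n,\zeta^n)$, so $\zeta$ is the field in \eqref{mild} associated with $W$. The increments of $W^n$ after time $t$ are independent of $(W^n|_{[0,t]},u^n\mathbf 1_{[0,t]})$, and this property passes to the limit. Hence the usual augmentation of the filtration generated by $(W|_{[0,t]},u\mathbf 1_{[0,t]})$ defines a basis. On it, $u$ has a progressive version, obtained as a limit of $k\int_{(t-1/k)^+}^tu\,ds$.

By uniform integrability, $\E\Psi(\zeta^n,u^n)\to\E\Psi(\zeta,u)$. The functional $\iint\hat c(u)$ is weakly$^*$ lower semicontinuous. Therefore $\hat J(u)=J^*$ and $\E\iint\hat c(u^n)\to\E\iint\hat c(u)$. By Lemma \ref{relax} and Theorem \ref{main}, $u$ is ordinary and $J(u)=J^*$. This proves (ii).

Let $p$ be the adjoint state of $u$. Since $\E\iint p(u^n-u)\to0$, we have
\[
\E\iint\big[pu^n+\hat c(u^n)-H(p)\big]\longrightarrow0 .
\]
For a.e. $(t,\xi,\omega)$ we have $p\notin\Sigma$, so the continuous nonnegative function $v\mapsto pv+\hat c(v)-H(p)$ on $\hat U$ vanishes only at $v=u$. Hence $u^n\to u$ in measure, and thus in $L^1(\Omega\times(0,T)\times\Gamma)$. This proves (iii).
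\end{proof}

\subsection{The case of an affine equation with convex state costs}
In this case no enlargement of the filtration is needed. The set $U$ and the cost $c$ may still be nonconvex.

\begin{theorem}\label{convex}
Assume {\bf(A)} and {\bf(B)}. Let $f$ be affine in $y$, and let $l$ and $l_T$ be convex in $y$. Then on every basis there is exactly one optimal ordinary control, and it is adapted to the augmented filtration of $W$.
\end{theorem}
\begin{proof}
The relaxed controls adapted to $W$ form a bounded closed convex subset of $L^2(\Omega\times(0,T)\times\Gamma)$, on which $\hat J$ is convex and continuous. Let $u$ be a minimizer and $p$ its adjoint state. By Lemma \ref{relax} and Theorem \ref{main}, $p\notin\Sigma$ a.e., $u=H'(p)$ is ordinary, and $J(u)=\hat J(u)$. Since $\tilde p$ is a functional of the $(\F_t)$-Brownian motion $W$, the adjoint state is the same in $(\F_t)$ as in the filtration of $W$. For any ordinary control $u'$ on the basis, the convexity of $\Psi$ in $u$ and \eqref{grad} give
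\[
J(u')-J(u)\ge\E\iint\big[pu'+c(u')-H(p)\big].
\]
The right side is strictly positive unless $u'=u$ a.e.
\end{proof}

Without these convexity assumptions, we do not know whether the control of Theorem \ref{exist} can be chosen adapted to $W$.

\section{Applications}
\subsection{Example 1}
Let $\O=(0,1)$ and consider
\begin{equation}\label{ex1}
\left\{\begin{array}{l}
\partial_ty=\partial_x^2y+f(y)+\mu\,\partial_t\partial_x\mathcal W,\\[3pt]
-\partial_xy(t,0)=u^1_t+\dot W^1_t,\qquad \partial_xy(t,1)=u^2_t+\dot W^2_t,
\end{array}\right.
\end{equation}
where $\mu\ge0$ and the space-time white noise $\partial_t\partial_x\mathcal W$ is independent of $(W^1,W^2)$. For $U=\{-1,0,1\}$ this is the first example of \cite{Gua}, with additive noise. Let $l=l(y)$, and let the data satisfy {\bf(A)}.

If $c=0$ and $l$ is not affine, then {\bf(B)} holds. An optimal control exists in the weak formulation, and every extremal satisfies
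\[
u^1_t=-\sgn p(t,0),\qquad u^2_t=-\sgn p(t,1),\qquad |u^1_t|=|u^2_t|=1\qquad\text{a.e.}
\]
So the value $0$ is never used, even if $l$ vanishes on a very long interval. If $c(v)=\lambda|v|$ with $\lambda>0$, then $\Sigma=\{-\lambda,\lambda\}$, and {\bf(B)} asks that neither of the functions $l\pm\lambda f$ be affine.

For \eqref{ex1} we can combine our result with the backward equation method of \cite{DFT}.

\begin{proposition}\label{unique}
For equation \eqref{ex1}, assume {\bf(A)} and {\bf(B)}, with arbitrary $U$ and $c$. Then the law of $(W,u,y)$ is the same for all ordinary controls with $J(u)=J^*$.
\end{proposition}
\begin{proof}
Given a relaxed control, let $\hat W$ be obtained from $W$ by adding $\int_0^{t\wedge T}u^i\,ds$ to $W^i$, $i=1,2$. By Girsanov's theorem, $\hat W$ is a cylindrical Wiener process under an equivalent probability, and $y$ is the uncontrolled state driven by $\hat W$. So $\Psi$ is a fixed square integrable functional of $\hat W$. As $H$ is Lipschitz, the equation
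\[
Y_t=\Psi+\int_t^T\big(H(\Theta^1_s)+H(\Theta^2_s)\big)ds-\sum_k\int_t^T\Theta^k_s\,d\hat W^k_s
\]
has a unique square integrable solution in the filtration of $\hat W$, see \cite{PP,FT}. The constant $Y_0$ and the predictable functional $\Theta$ of $\hat W$ do not depend on the control. Taking expectations under the original probability, we get
\[
\hat J(u)=Y_0+\sum_{i=1}^2\E\int_0^T\big[\Theta^i_tu^i_t+\hat c(u^i_t)-H(\Theta^i_t)\big]dt .
\]
Conversely, by Girsanov's theorem, every predictable functional of $\hat W$ with values in $\hat U^2$ is realized by a relaxed control. So $J^*=Y_0$, and $\hat J(u)=J^*$ if and only if $u^i\in\partial H(\Theta^i)$ a.e.

Choose $u^i$ to be the midpoint of $\partial H(\Theta^i)$. This control is optimal. By Theorem \ref{exist}(i), $u^i_t$ is a.e. the unique minimizer of $v\mapsto zv+\hat c(v)$ for some $z$. An interior point of an interval on which $\hat c$ is affine cannot have this property. Hence $\Theta^i\notin\Sigma$ a.e. under Wiener measure. Every optimal control is therefore the same functional $u^i=H'(\Theta^i)$ of $\hat W$, and Girsanov's formula determines the law of $(W,u,y)$.
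\end{proof}

\subsection{Example 2}
Let $d\ge1$ be arbitrary, let $W$ be a single Brownian motion and $\sigma$ a constant, and consider
\[
\partial_ty=\Delta y+f(y),\qquad \partial_\nu y=u(t,\xi)+\sigma\dot W_t,\qquad y(0)=0,\qquad u(t,\xi)\in\{-1,1\},
\]
\[
J(u)=\E\int_0^T\!\!\int_\O|y-y_d|^2\,dx\,dt .
\]
We assume that $f'$ is bounded and Lipschitz and that $y_d$ is H\"older continuous.

Take first $\sigma=0$, $f(0)=0$ and $y_d=0$. The relaxed control $u=0$ gives $y=0$ and $p=0$, so it is optimal and singular. By Lemma \ref{relax}, $J^*=0$. This value is not attained by an ordinary control on any basis, because $y=0$ forces $u=0$.

Now let $\sigma\ne0$, however small. Then {\bf(B)} holds for all $f$ and $y_d$. By Theorems \ref{main} and \ref{exist}, an optimal control with values in $\{-1,1\}$ exists in the weak formulation. Its adjoint state vanishes only on a null subset of $(0,T)\times\Gamma\times\Omega$, and $u=-\sgn p$. If $f$ is affine, Theorem \ref{convex} shows that this control is unique and adapted to $W$.

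\begin{thebibliography}{99}
\bibitem{AP} J. M. Anderson, L. D. Pitt, Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$, \emph{Proc. London Math. Soc.} 59 (1989), 558--592.
\bibitem{BZ} S. Bonaccorsi, A. Z\u{a}linescu, Maximum principle for an optimal control problem associated to a SPDE with nonlinear boundary conditions, arXiv:1703.07702.
\bibitem{BS} Z. Brze\'zniak, R. Serrano, Optimal relaxed control of dissipative stochastic partial differential equations in Banach spaces, arXiv:1001.3165.
\bibitem{CGLR} R. Chenevat, D. Goreac, Q. Li, A. Rapaport, About the bang-bang principle for controlled affine dynamics with Brownian noise, \emph{J. Convex Anal.} 33 (2026), 801--816.
\bibitem{DFT} A. Debussche, M. Fuhrman, G. Tessitore, Optimal control of a stochastic heat equation with boundary-noise and boundary-control, \emph{ESAIM Control Optim. Calc. Var.} 13 (2007), 178--205.
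\bibitem{EI} S. D. Eidel'man, S. D. Ivasishen, Investigation of the Green matrix for a homogeneous parabolic boundary value problem, \emph{Trans. Moscow Math. Soc.} 23 (1970), 179--242.
\bibitem{ENJ} N. El Karoui, D. H. Nguyen, M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987), 169--219.
\bibitem{FT} M. Fuhrman, G. Tessitore, Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control, \emph{Ann. Probab.} 30 (2002), 1397--1465.
\bibitem{Gua} G. Guatteri, Stochastic maximum principle for SPDEs with noise and control on the boundary, \emph{Systems Control Lett.} 60 (2011), 198--204; arXiv:0807.3096.
\bibitem{GM} G. Guatteri, F. Masiero, On the existence of optimal controls for SPDEs with boundary noise and boundary control, \emph{SIAM J. Control Optim.} 51 (2013), 1909--1939.
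\bibitem{LYZ} Y. Liu, D. Yang, J. Zhong, Norm and time optimal control problems of stochastic heat equations, arXiv:2308.08202.
\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.
\bibitem{Rud} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.
\bibitem{SZ} E. M. Stein, A. Zygmund, On the differentiability of functions, \emph{Studia Math.} 23 (1964), 247--283.
\bibitem{Tro} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, Graduate Studies in Mathematics 112, Amer. Math. Soc., 2010.
\end{thebibliography}
\end{document}
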